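# Sparse Systems with $k$ Spectral Outliers at the Cost of a $k\times k$ System

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the normal equations $A^\top Ax=b$ for a polynomially conditioned matrix $A\in\mathbb R^{n\times d}$ with at most $s$ nonzeros per row, whose singular values, apart from the largest $k$, agree up to a constant factor. For every fixed $\eta>0$, we give a randomized high-accuracy solver with bit complexity

$$\widetilde O\big(ns+\min\{k^2s,\ k^{\omega+\eta}\}\big).$$

Under the same hypotheses, Liu, Nguyen, Peng, and Yang obtained $n^{o(1)}\widetilde O(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta})$. Our bound has neither the middle term nor the subpolynomial factor, and for sparse rows its dependence on $k$ is below the best known matrix multiplication time. Its second term matches the best bounds known for one $k\times k$ system with $s$ nonzeros per row.

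The proof has two main ingredients. A localization lemma shortens the ridge preconditioning chain. An exact-arithmetic solver at the end of the chain then answers each call with a few sparse products and one thin matrix product, in place of a product with a dense inverse.

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Column Localization and Sparse Sampling
5. Lifting Endpoints
6. Chain Construction and Recursive Solving

A. Comparison Accounting

## 1 Introduction

Least-squares problems are often ill-conditioned only because a few directions in the data are much stronger than the rest. If there are $k$ such directions, one would like to pay for reading the input, for solving one problem of dimension $k$, and for nothing else. For dense inputs, a sequence of works reached this goal [DY24, DMY25, DS25].

Sparse inputs make the goal more demanding in two ways. Reading the input is cheaper, so there is less room for overhead. The problem of dimension $k$ is also cheaper: by a recent theorem of Kelner [Kel26], a polynomially conditioned $k\times k$ system with $s$ nonzeros per row can be solved in $\widetilde O(k^2s)$ bit operations.

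We work in the model of Liu, Nguyen, Peng, and Yang [LNPY26]. The matrix $A\in\mathbb R^{n\times d}$ has full column rank and at most $s$ nonzeros per row, and the task is to solve

$$A^\top Ax=b\qquad\text{given that}\qquad \sigma_{k+1}(A)=O(\sigma_d(A)).$$

Their algorithm builds a chain of sampled, increasingly regularized preconditioners. The last one, called the endpoint, is inverted by dense linear algebra in dimension $\widetilde O(k)$. The inverse costs $k^{\omega+\eta}$ to prepare and $k^2$ to apply, and it is applied about $\sqrt{d/k}$ times in sequence.

We keep the chain and change both where and how it ends. Row sparsity forces all but $O(ks)$ columns of $A$ to be short, which reduces the number of endpoint calls to about $\sqrt{\min\{s,d/k\}}$. We then replace the dense inverse by a data structure for the finite group $\mathbb Z^r/F\mathbb Z^r$, where $r=\widetilde O(k)$ and $F$ is a scaled and randomly perturbed endpoint matrix. Building it costs as much as a single sparse solve, and all calls to it together fit within the target running time.

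**Theorem 1.1 (Main theorem).** *Let $A\in\mathbb R^{n\times d}$ have full column rank and let $b\in\mathbb R^d$. Suppose their entries are $O(\log n)$-bit rationals and that $\|A\|$, $\|b\|$, and $\kappa(A)$ are at most $\mathrm{poly}(n)$. Let integers $1\le k<d$ and $s\ge1$ be given such that*

$$\sigma_{k+1}(A)\le C\sigma_d(A)$$

*for a constant $C$, and such that any $k$ rows of $A$ together contain at most $ks$ nonzeros. Fix $\eta>0$. Given $\epsilon\in(0,1)$, a randomized algorithm returns, with high probability, a vector $\widetilde x$ with $\|\widetilde x-(A^\top A)^{-1}b\|_2\le\epsilon$ in*

$$\widetilde O\big(\mathrm{nnz}(A)+s\min\{d,ks\}+\min\{k^2s,\ k^{\omega+\eta}\}\big)\ \subseteq\ \widetilde O\big(ns+\min\{k^2s,\ k^{\omega+\eta}\}\big)$$

*bit operations. The hidden factors are polylogarithmic in $n/\epsilon$.*

The sparsity hypothesis holds in particular when each row has at most $s$ nonzeros. For $s\le k$ the running time is $\widetilde O(\mathrm{nnz}(A)+k^2s)$, and this bound does not need fast matrix multiplication.

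**Comparison.** Table 1 lists the closest results. Theorem 1.1 is at least as strong as the main theorem of [LNPY26] for all parameters and every value of $\omega$. With the recent bound $\omega\le 9/4$ [Ope26, Pas26], the term $k^2s$ is the smaller one for $s<k^{1/4}$.

| Method | Running time | Comment |
|---|---|---|
| Recursive preconditioning [DS25] | $\widetilde O(\mathrm{nnz}(A)+d^2+k^\omega)$ | Arithmetic operations. |
| General sparse solver [Kel26] | $\widetilde O(n^2s)$ | Bit operations; $n=d$, any $k$. |
| Sparse ridge chain [LNPY26] | $n^{o(1)}\widetilde O(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta})$ | Bit operations. |
| Theorem 1.1 | $\widetilde O(ns+\min\{k^2s,k^{\omega+\eta}\})$ | Bit operations. |

*Table 1: Polynomially conditioned systems with $s$ nonzeros per row and $k$ outliers.*

A polynomial improvement of our second term would give a faster algorithm for general sparse linear systems (Appendix A).

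Problem 2.5 of [ABB+26] asks whether $\widetilde O(\kappa\,\mathrm{nnz}(A)+k^\omega)$ operations suffice, where $\kappa$ is the condition number after removing the outliers. Up to $\eta$, Theorem 1.1 answers yes for constant $\kappa$ when the rows have comparable sparsity, or when $ks^2\le k^\omega$. We do not settle the problem for arbitrary sparsity patterns or growing $\kappa$.

**The nearly linear range.** Take $n=d$, $s=d^x$, and $k=d^y$. The bound of [LNPY26] is almost linear in $ns$ when

$$y\le\min\Big\{\frac{2x+1}{3},\ \frac{1+x}{\omega+\eta}\Big\}.$$

Ours is nearly linear when

$$y\le\max\Big\{\frac12,\ \frac{1+x}{\omega+\eta}\Big\}.$$

For rows of constant sparsity, the number of outliers that can be handled in this time rises from $n^{1/3}$ to $n^{1/2}$. At $k=\sqrt n$ the running time falls from $n^{5/4+o(1)}$ to $\widetilde O(n)$. Even a bound of $\mathrm{nnz}(A)+k^\omega$ would currently give only $n^{9/8+o(1)}$ there.

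**Related work.** Regularized preconditioning chains for this problem are due to Dereziński and Sidford [DS25]. From [LNPY26] we take the use of sampled input rows at every level, the weighted bound on ridge scores, the restriction to active coordinates, and the search over scales. These build on ridge leverage scores [CMM17], coarse-to-fine sampling [KLM+14], and score estimation by random projection [SS11]. Using a fixed polynomial at each level is familiar from Laplacian solvers [ST14].

For general sparse systems, Peng and Vempala [PV21] and Nie [Nie22] obtained bit complexity below matrix multiplication time, and Kelner [Kel26] reached $\widetilde O(\mathrm{nnz}\cdot\text{dimension})$. We claim no novelty for a single solve at that cost, which is what the perturb-and-lift step of Section 5.1 yields by itself. Our concern is to make many adaptive solves cheap without spending more on preprocessing.

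For this we use several ideas from exact linear algebra. Lifting is due to Dixon [Dix82], and far-apart residues of an expansion are central to Storjohann's high-order lifting [Sto05]. The closest precedent for our data structure is Storjohann's outer product adjoint formula [Sto15], which represents the inverse of an integer matrix, modulo integers, in about quadratic space. Baby-step giant-step batching is used in this setting by Kaltofen and Villard [KV04]. Our perturbation combines Wiedemann's sparse random matrices of increasing density [Wie86] with the observation of Eberly, Giesbrecht, and Villard [EGV00] that random integer matrices have few nontrivial invariant factors.

### 1.1 Roadmap of the paper

Section 2 collects notation and arithmetic primitives, and Section 3 outlines the argument. Section 4 proves the localization lemma and the sampling guarantees. Section 5 develops the endpoint solver. Section 6 builds the chain and proves Theorem 1.1. Appendix A justifies the comparisons made above.

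## 2 Preliminaries

### 2.1 Notation

We write $H=A^\top A$ and $N=\mathrm{nnz}(A)$, and let $w_j$ be the number of nonzeros in row $j$. Norms are Euclidean or spectral unless marked, and $\|x\|_P^2=x^\top Px$. The column submatrix of $A$ on a set $S$ is $A_S$, and the principal submatrix of $P$ on $S$ is $P[S]$. We write $X\approx_cY$ for $c^{-1}Y\preceq X\preceq cY$. For a matrix $X$, the entrywise fractional part is $\{X\}=X-\lfloor X\rfloor$.

Put $\Lambda=\lceil\log_2(n/\epsilon)\rceil$. The notation $\widetilde O$ hides powers of $\Lambda$. Constants may depend on $C$, on $\eta$, and on the exponents in the polynomial promises. "With high probability" means with probability $1-(n/\epsilon)^{-c}$ for any prescribed constant $c$. Throughout,

$$\theta=\min\{3,\omega+\eta\}\in(2,3],\qquad \beta=(\theta-2)/4\in(0,1/4].$$

**Sparse access model.** The input lists the nonzeros of $A$, and zero rows are never visited. Full column rank gives $d\le N$. Averaging the sparsity hypothesis over sets of $k$ rows gives $N\le ns$. The hypothesis also implies

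$$\sum_jw_j\phi_j\le ks\qquad\text{for all }\phi\in[0,1]^n\text{ with }\sum_j\phi_j\le k,\tag{1}$$

since the left side is largest when $\phi$ is the indicator of the $k$ densest rows.

### 2.2 Finite-Precision Solver Primitives

Let $\Delta=c_\Delta\Lambda$, where the integer constant $c_\Delta$ is sufficiently large and is chosen after all other constants. Every precision $p$ below satisfies $\Delta\le p=O(\Lambda^2)$.

**Definition 2.1 (Evaluator).** *Let $Z\in\mathbb R^{q\times q}$ with $q\le n$. A $p$-evaluator for $Z$ is a deterministic routine that maps every $y\in2^{-p}\mathbb Z^q$ with $\|y\|\le2^p$ to a vector $z\in2^{-2p}\mathbb Z^q$ with $\|z-Zy\|\le2^{-p}$.*

It suffices to achieve error $2^{-p-1}$ and then round to the output grid. An evaluator is correct on all inputs, so it may be called adaptively.

**Lemma 2.2 (Composing evaluators).** *Let $P,Z\in\mathbb R^{q\times q}$ be positive definite with $\|P\|,\|P^{-1}\|,\|Z\|\le n^{O(1)}$, and let the entries of $P$ be $\widetilde O(1)$-bit dyadic rationals. Suppose a $(p+\Delta)$-evaluator for $Z$ is available. Call one use of it, one exact product with $P$, and $\widetilde O(q)$ further bit operations a step.*

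*(a) If $f$ is a fixed polynomial with dyadic coefficients, then $f(ZP)Z$ has a $p$-evaluator that takes $\deg f+1$ steps.*

*(b) If $Z\approx_cP^{-1}$ for a constant $c$, then $P^{-1}$ has a $p$-evaluator that takes $O(p)$ steps.*

*Proof.* If $\|v\|\le2^{p+\Delta-1}$, rounding $v$ to the input grid and calling the evaluator gives $Zv$ with error $n^{O(1)}2^{-p-\Delta}$.

For (a), write $f(x)=\sum_{j<e}f_jx^j$. Set $x_e=0$ and $x_j=Z(f_jy+Px_{j+1})$, so that $x_0=f(ZP)Zy$. Since $e$ is constant, all exact intermediate vectors have norm at most $n^{O(1)}2^p$. Each step multiplies the accumulated error by at most $n^{O(1)}$ and adds $n^{O(1)}2^{-p-\Delta}$. For large $c_\Delta$, every call is admissible and the final error is at most $2^{-p-1}$.

For (b), enlarge $c$ to a power of two and iterate $x\leftarrow x+c^{-1}Z(y-Px)$ from $x=0$. The operator $I-c^{-1}ZP$ is self-adjoint in the $P$-inner product, with spectrum in $[0,1-c^{-2}]$. The $P$-norm errors therefore satisfy

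$$e_{j+1}\le(1-c^{-2})e_j+n^{O(1)}2^{-p-\Delta},\qquad e_0\le n^{O(1)}2^p.$$

Inductively all residuals have norm at most $n^{O(1)}2^p$, so the calls are admissible. After $O(p)$ steps the Euclidean error is at most $2^{-p-1}$. The iterates lie on a fixed dyadic grid, so their bit lengths stay $O(p)$. □

### 2.3 Exact Arithmetic and Embeddings

**Lemma 2.3 (Integer primitives).**

*(a) Multiplication, division with remainder, and extended gcd of $h$-bit integers cost $h\,\mathrm{polylog}\,h$ bit operations. So does recovering a fraction from its residue modulo $2^h$, if its numerator and its odd denominator are below $2^{h/2-1}$ in absolute value [GG13, WP03].*

*(b) Two $t\times t$ integer matrices with $\widetilde O(1)$-bit entries can be multiplied in $\widetilde O(t^\theta)$ bit operations.*

*(c) A nonsingular $r\times r$ integer system with $\widetilde O(1)$-bit entries can be solved exactly over $\mathbb Q$ in $\widetilde O(r^\theta)$ bit operations [Sto05, BLS19].*

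*(d) A solution of a solvable $g\times g$ linear system modulo an integer $D$ can be found with $\mathrm{poly}(g)$ arithmetic and gcd operations on $O(\log D)$-bit integers [SM98]. No factorization of $D$ is needed.*

Part (b) follows by recursing on a fixed rational bilinear algorithm with denominators cleared, which adds $O(\log t)$ bits to each number.

**Lemma 2.4 (Sparse embedding; [NN13], [CDD24, Theorem 3.2]).** *Let $B$ have $r\le n$ rows. One can sample a matrix $\Pi$ with $\widetilde O(r)$ rows and exactly $\zeta=\widetilde O(1)$ nonzeros per column, all equal to $\pm1$, such that $\zeta^{-1}B\Pi^\top\Pi B^\top\approx_2BB^\top$ with high probability. Sampling costs $\widetilde O(1)$ per column.*

## 3 Overview

**Localization.** Scale $A$ so that $\sigma_{k+1}(A)\le1$ and $\sigma_d(A)=\Omega(1)$. At ridge $\nu$, row sampling approximates $H+\nu I$ with about $k+d/\nu$ rows. This is why the chain of [LNPY26] ends at $\nu=d/k$. We show that, outside a set of $3ks$ columns, $A$ has squared norm at most $2s$. Once $\nu\ge s$, the ridge absorbs those other columns and $d$ can be replaced by $3ks$. The chain may therefore end at

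$$\rho\asymp\min\{s,d/k\}.$$

**The chain.** Consecutive ridges differ by a large constant factor, and each level applies a polynomial of constant degree to the level after it. No logarithmic factor is compounded across levels. One pass costs $\widetilde O(N)$ plus $\rho^{1/2+\beta}$ endpoint calls.

**The endpoint.** An endpoint call reduces to solving systems in an integer matrix $F$ of order $r=\widetilde O(k)$, whose products cost $\widetilde O(ks)$. We arrange that $F\equiv I\pmod2$. Then each sparse product yields one more low-order bit of the solution modulo a power of two. For a general right-hand side, about $r$ such bits are needed before the real solution can be reconstructed. If the solution is a vector of $t$-bit integers, however, about $t$ bits determine it.

Given $y$, we therefore look for a vector $v$ with entries of about $t$ bits that is congruent to $2^hy$ modulo the lattice $F\mathbb Z^r$, where $h$ is slightly larger than $t$. Then $F^{-1}(2^hy-v)$ is a short integer vector, and dividing it by $2^h$ approximates $F^{-1}y$.

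To find $v$, we perturb $F$ so that $\mathbb Z^r/F\mathbb Z^r$ has polylogarithmically many generators. For each generator we store short representatives of its multiples by $1,2^t,2^{2t},\dots$. This table has only $\widetilde O(r^2/t)$ bits, and using it is a matrix product of shape $r\times(r/t)\times t$. A call costs

$$\widetilde O(tks+k^2t^{\theta-3}).$$

**Running time.** Ignore $\beta$, suppose $s<k$, and take $t=\sqrt\rho$. The $\sqrt\rho$ calls then spend $\rho ks\le ds$ on sparse products. They spend $k^2\rho^{(\theta-2)/2}$ on dense products, which is less than the preprocessing cost $\min\{k^2s,k^\theta\}$. The spare power of $\rho$ pays for $\beta$.

## 4 Column Localization and Sparse Sampling

This section fixes the ridges and the scale, proves the localization lemma, and shows how to sample one level of the chain.

### 4.1 Ridge Schedule

**Definition 4.1 (Ridge schedule).** *Let $\gamma$ be a constant power of $4$ with $\gamma^\beta\ge40$, and set $\nu_i=\gamma^i$ for $i\ge0$. Let $\rho_0=\min\{s,d/k\}$, let $L\ge1$ be least with $\nu_L\ge\rho_0$, and put $\rho=\nu_L$. Let $T>L$ be least such that $\nu_T$ is at least the known polynomial bound on $\|A\|^2$ in the normalized scale below.*

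Thus $\rho_0\le\rho\le\gamma\rho_0$ and $T=O(\log n)$.

### 4.2 Scale Normalization

Call an instance *normalized* if $\|A\|,\|b\|\le n^{O(1)}$, all entries lie in $2^{-\chi}\mathbb Z$ for some integer $0\le\chi=O(\Lambda)$, and

$$\sigma_{k+1}(A)\le1,\qquad\sigma_d(A)\ge1/(4C).$$

**Lemma 4.2 (Normalization).** *It suffices to prove Theorem 1.1 for normalized instances.*

*Proof.* We adapt the scale search of [LNPY26, Lemma 4.2]. Nonzero entries of $A$ have magnitude at least $n^{-O(1)}$. Hence there is a known $K=n^{O(1)}$ with $K^{-1}\le\sigma_d(A)\le\sigma_1(A)\le K$ and $\|b\|\le K$.

Round the entries to a grid $2^{-O(\Lambda)}\mathbb Z$, keeping zeros, to obtain $A',b'$ within $\xi=\epsilon/(18K^6)$ of $A,b$ in norm. Every singular value changes by a factor in $[2/3,4/3]$, so $\sigma_{k+1}(A')\le2C\sigma_d(A')$. With $H'=A'^\top A'$,

$$\|H'^{-1}b'-H^{-1}b\|\le\tfrac94K^2(\xi+3K\xi\cdot K^3)\le\epsilon/2.$$

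Among $O(\log n)$ powers of two there is a $\varphi$ with $\sigma_{k+1}(A')\le\varphi<2\sigma_{k+1}(A')$. The instance $(A'/\varphi,b'/\varphi^2)$ is normalized and has solution $H'^{-1}b'$.

Run the normalized algorithm for each candidate $\varphi$ with accuracy $\epsilon'=\epsilon/(8K^4)$. Abandon a run if a step fails or if it exceeds the time or bit-length bounds for normalized instances. Return the output with the smallest residual $\|H'x-b'\|$; each squared residual is computed exactly in $\widetilde O(N)$ time. With high probability this output is within $\kappa(H')\epsilon'\le4K^4\epsilon'=\epsilon/2$ of $H'^{-1}b'$. □

From now on the instance is normalized.

### 4.3 Column Localization

**Lemma 4.3 (Localization).** *In $\widetilde O(N)$ bit operations one can find a set $S$ of at most $3ks$ columns such that $\|A_{S^c}\|^2\le2s$.*

*Proof.* Fewer than $k$ rows have more than $s$ nonzeros, so the union $S'$ of their supports has size at most $ks$. Every row has at most $s$ nonzeros outside $S'$. Applying Cauchy–Schwarz to each row gives

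$$\|Ax\|^2\le s\sum_jH_{jj}x_j^2\qquad\text{whenever $x$ vanishes on }S'.\tag{2}$$

Let $S''=\{j\notin S':H_{jj}>2\}$ and $S=S'\cup S''$. The norm bound follows from (2).

To bound $|S''|$, let $\widehat A$ be $A_{S''}$ with each column scaled to unit length. By (2), $\|\widehat A\|^2\le s$. Also, $\widehat A$ is the product of $A$ with a matrix of norm at most $1/\sqrt2$. So at most $k$ of its squared singular values exceed $1/2$, and

$$|S''|=\|\widehat A\|_F^2\le ks+|S''|/2.$$

Hence $|S''|\le2ks$. □

If $s<d/k$, let $A^\circ$ be $A$ with the columns outside $S$ set to zero. Otherwise let $A^\circ=A$. In both cases $\sigma_{k+1}(A^\circ)\le1$ and $\operatorname{rank}A^\circ\le3k\rho$. Define

$$A_i=\begin{cases}A&i<L,\\A^\circ&i\ge L,\end{cases}\qquad M_i=A_i^\top A_i+\nu_iI.$$

**Lemma 4.4 (Adjacent levels).** *For all $i\ge0$, $\ \frac15M_i\preceq M_{i+1}\preceq5\gamma M_i$.*

*Proof.* Multiplying the ridge by $\gamma$ increases the quadratic form by a factor between $1$ and $\gamma$. It remains to compare $A$ and $A^\circ$ at ridge $\rho$. If they differ, then $\|A-A^\circ\|^2\le2s\le2\rho$. Thus $\|Ax\|^2\le2\|A^\circ x\|^2+4\rho\|x\|^2$, and the same holds with the two matrices exchanged. This gives $H+\rho I\approx_5M_L$. □

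### 4.4 Ridge Score Mass Bounds

Let $a_{i,j}^\top$ be row $j$ of $A_i$, and let $\tau_{i,j}=a_{i,j}^\top M_i^{-1}a_{i,j}$ be its ridge score. The first bound below is [LNPY26, Lemma 4.3] under our weaker sparsity hypothesis.

**Lemma 4.5 (Score mass).** *For every $i$, $\ \sum_jw_j\tau_{i,j}\le ks+N/\nu_i$. For $i\ge L$, we also have $\sum_j\tau_{i,j}\le4k$ and $\sum_jw_j\tau_{i,j}\le4ks$.*

*Proof.* If $\sigma_e$ and $u_e$ are the singular values and left singular vectors of $A_i$, then

$$\tau_{i,j}=\sum_e\frac{\sigma_e^2}{\sigma_e^2+\nu_i}u_e(j)^2\le\phi_j+\frac1{\nu_i},\qquad \phi_j=\sum_{e\le k}u_e(j)^2.$$

Applying (1) to $\phi$ gives the first claim. For $i\ge L$, summing the identity over $j$ gives $\sum_j\tau_{i,j}\le k+\operatorname{rank}(A^\circ)/\nu_i\le4k$. Scores are at most $1$, so (1) applies to the vector $(\tau_{i,j}/4)_j$. □

### 4.5 Score Estimation and Sampling

**Definition 4.6 (Good sample).** *A good sample at level $i$ is a matrix $B_i$ with $d$ columns, at most $n$ rows, and entries in $2^{-\chi}\mathbb Z$, such that*

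$$P_i:=B_i^\top B_i+\nu_iI\approx_2M_i,\qquad \mathrm{nnz}(B_i)=\widetilde O(ks+N/\nu_i).$$

*For $i\ge L$ it must also have $\widetilde O(k)$ rows and $\widetilde O(ks)$ nonzeros.*

**Lemma 4.7 (Sampling one level).** *Suppose an evaluator is available for a symmetric matrix $Z\approx_cM_i^{-1}$, where $c$ is a constant. With high probability, a good sample at level $i$ can be computed with $O(\Lambda)$ calls to it and $\widetilde O(N)$ further bit operations.*

*Proof.* Drop the index $i$ from rows and scores. Let $\bar A$ be $A_i$ stacked on $\sqrt{\nu_i}I$, so that $\bar A^\top\bar A=M_i$. The spectrum of $M_i^{1/2}ZM_i^{1/2}$ lies in $[1/c,c]$. Hence $\|\bar AZa_j\|$ is within a factor $c$ of $\sqrt{\tau_j}$.

Let $\Sigma$ be a random sign matrix with $q=O(\Lambda)$ rows. By the Johnson–Lindenstrauss lemma, with high probability $q^{-1/2}\|\Sigma\bar AZa_j\|$ is within a factor $2c$ of $\sqrt{\tau_j}$ for all $j$. Apply the evaluator to the columns of $\bar A^\top\Sigma^\top$ and multiply the results by $A_i$. This yields numbers $e_j$ with

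$$\big|\sqrt{e_j}-q^{-1/2}\|\Sigma\bar AZa_j\|\big|\le\|a_j\|2^{-\Delta}\le n^{-1/2}.$$

Therefore $\widehat\tau_j=8c^2(e_j+1/n)$ satisfies $\tau_j\le\widehat\tau_j=O(\tau_j+1/n)$.

For a large constant $c'$, round $c'\Lambda\widehat\tau_j$ up to a power of $4$ and cap it at $1$. Call the result $\pi_j$. Independently for each $j$, put the row $a_j^\top/\sqrt{\pi_j}$ into $B_i$ with probability $\pi_j$. The scale factors are integers, so the entries stay in $2^{-\chi}\mathbb Z$.

The matrix $M_i^{-1/2}B_i^\top B_iM_i^{-1/2}$ is a sum of independent positive semidefinite terms, and its mean is at most $I$. Each term with $\pi_j<1$ has norm at most $1/(c'\Lambda)$. By matrix Bernstein [Tro12], with high probability the sum is within $1/2$ of its mean in norm, which gives $P_i\approx_2M_i$.

Finally, $w_j\le ks$ and $N/n\le s$. Scalar Chernoff bounds give $\widetilde O(1+\sum_j\tau_j)$ rows and $\widetilde O(ks+\sum_jw_j\tau_j)$ nonzeros. Lemma 4.5 completes the proof. □

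## 5 Lifting Endpoints

This section proves the following statement about integer matrices and then applies it to the levels $i\ge L$. Here $\ell$ is an integer with $\Delta\le\ell=\widetilde O(1)$, and $r\le n\le2^\ell$.

**Lemma 5.1 (Repeated solves).** *Let $G\in\mathbb Z^{r\times r}$ be symmetric with $I\preceq G\preceq2^\ell I$. Suppose $G$ can be multiplied by a vector of $O(\ell)$-bit integers in $\widetilde O(m)$ bit operations, where $m\ge r$, and can be written out in $\widetilde O(r^\theta)$ bit operations. Let $1\le t\le\sqrt r$ be an integer.*

*There is a preprocessing algorithm of cost $\widetilde O(\min\{rm,r^\theta\})$ that succeeds with probability $1-O(2^{-\ell})$. After it succeeds, for every $y\in\mathbb Z^r$ with $\|y\|\le2^\ell$, a dyadic vector within $2^{-\ell}$ of $G^{-1}y$ can be computed deterministically in*

$$\widetilde O(tm+r^2t^{\theta-3})$$

*bit operations.*

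### 5.1 Perturbation and Lifting

Put $\mu=4\ell$, and call a column index $j$ *early* if $j\le r-2\mu$. Draw $E\in\{0,1\}^{r\times r}$ with independent entries as follows. In an early column $j$, each entry is $1$ with probability $\pi_j$, the least power of two that is at least $\mu/(r-j)$. Note that $\pi_j\le1/2$. All other columns are zero.

The expected number of nonzeros is $O(r\ell^2)$. By a Chernoff bound, $\mathrm{nnz}(E)=O(r\ell^2)$ except with probability $2^{-\ell}$. If this bound fails, preprocessing stops. Define

$$Q=2^{3\ell+4},\qquad F=QG+I+2E.$$

Products with $F$ and $F^\top$ then cost $\widetilde O(m)$.

The following facts hold for every $E\in\{0,1\}^{r\times r}$. Since $F\equiv I\pmod2$, its determinant is odd. Since $\|I+2E\|\le3r\le Q/2$,

$$\|F^{-1}\|\le2/Q,\qquad\|F\|\le2^{4\ell+5},\qquad\log_2|\det F|\le9r\ell.\tag{3}$$

Using $QF^{-1}-G^{-1}=-F^{-1}(I+2E)G^{-1}$, we obtain, for $\|y\|\le2^\ell$,

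$$\|QF^{-1}y-G^{-1}y\|\le6\cdot2^{2\ell}/Q\le2^{-\ell-1},\qquad\|F^{-1}y\|\le1/8.\tag{4}$$

**Lemma 5.2 (Dixon lifting).** *Given $z\in\mathbb Z^r$ reduced modulo $2^h$, the unique solution of $Fx\equiv z\pmod{2^h}$ can be computed in $\widetilde O(hm)$ bit operations. The same holds for $F^\top$.*

*Proof.* Write $z=\sum_{i<h}2^iz_i$ with $z_i\in\{0,1\}^r$. Starting from $e_0=0$, set

$$x_i=(e_i+z_i)\bmod2,\qquad e_{i+1}=(e_i+z_i-Fx_i)/2.$$

The division is exact because $F\equiv I\pmod 2$. Telescoping gives $F\sum_{i<h}2^ix_i=z-2^he_h$. By induction $\|e_i\|\le\sqrt r(1+\|F\|)$, so each round handles $O(\ell)$-bit numbers. The solution is unique because $\det F$ is odd. □

### 5.2 Few Generators

The purpose of $E$ is to make the group $\mathbb Z^r/F\mathbb Z^r$ nearly cyclic. We use an elementary bound of Odlyzko [Odl88]. Suppose a random vector has independent $0/1$ entries of mean $\pi\le1/2$, and let $q$ be prime. Then the vector lies in a given affine subspace of $\mathbb F_q^r$ of codimension $e$ with probability at most $(1-\pi)^e$. Indeed, on that subspace some $e$ coordinates are determined by the others.

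**Lemma 5.3 (Small corank at every prime).** *With probability $1-O(2^{-\ell})$, the rank of $F$ modulo every prime is at least $r-2\mu-1$.*

*Proof.* Call column $j$ *redundant modulo $q$* if it lies in the span of the preceding columns modulo $q$. The corank modulo $q$ is the number of redundant columns.

Fix an early $j$ and condition on the first $j-1$ columns. Let $\mathcal Q_j$ be the set of primes modulo which those columns are linearly dependent. This set is determined by the conditioning. Each of its members divides $\det F$, however the other columns are drawn. So its members are odd, and (3) gives $|\mathcal Q_j|\le9r\ell$.

For $q\in\mathcal Q_j$, the number $2$ is invertible modulo $q$. Thus column $j$ of $F$ is redundant exactly when column $j$ of $E$ lies in a fixed affine subspace of codimension at least $r-j+1$. This has probability at most $(1-\pi_j)^{r-j}\le e^{-\mu}$. The union bound over $q\in\mathcal Q_j$ and over $j$ is $9r^2\ell e^{-4\ell}=O(2^{-\ell})$.

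Suppose none of these events occurs, and let $q$ be any prime. Once one column is redundant modulo $q$, the prime belongs to every later $\mathcal Q_j$, so no later early column is redundant. Hence at most one early column is redundant, and there are at most $2\mu$ other columns. □

Set $g=4\ell(2\mu+1)=\widetilde O(1)$, and draw $U,V\in\{0,1\}^{r\times g}$ uniformly and independently.

**Lemma 5.4 (Generators and a membership test).** *With probability $1-O(2^{-\ell})$, both of the following hold for every $z\in\mathbb Z^r$.*

*(a) There is a $c\in\mathbb Z^g$ with $Uc-z\in F\mathbb Z^r$.*

*(b) $z\in F\mathbb Z^r$ if and only if $V^\top F^{-1}z\in\mathbb Z^g$.*

*Proof.* Condition on an $F$ satisfying Lemma 5.3, and fix a prime $q$ dividing $\det F$. Append the columns of $U$ to $F$ in $2\mu+1$ groups of $4\ell$. While the span modulo $q$ is proper, a group fails to enlarge it with probability at most $2^{-4\ell}$. So $[F\ \ U]$ has rank $r$ modulo $q$ except with probability $(2\mu+1)2^{-4\ell}$. The same is true of $[F^\top\ \ V]$. A union bound over at most $9r\ell$ primes gives failure probability $O(2^{-\ell})$.

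The index of $F\mathbb Z^r+U\mathbb Z^g$ in $\mathbb Z^r$ divides $\det F$. A prime dividing this index would make $[F\ \ U]$ rank deficient modulo that prime. The index is therefore $1$, which is (a). Likewise $F^\top\mathbb Z^r+V\mathbb Z^g=\mathbb Z^r$.

The forward direction of (b) is immediate. For the converse, write the $i$th standard basis vector as $F^\top u+Vv$ with integer vectors $u,v$. Then $(F^{-1}z)_i=u^\top z+v^\top V^\top F^{-1}z$ is an integer. □

### 5.3 Residue Tables

Let $X=F^{-1}U$ and $Y=F^{-\top}V$. Let $D$ be the least common denominator of their entries; it divides $\det F$. Let $J$ and then $h$ be the least integers with

$$2^{tJ}\ge2^{2\ell+2}D,\qquad 2^h\ge2^{t+\ell+1}\,Q\,rJg.\tag{5}$$

By (3), $J=O(r\ell/t)$ and $h=t+O(\ell)$. The data structure stores $D$, the integer matrix $W=DV^\top X$, and the tables

$$U_j=F\{2^{tj}X\},\qquad V_j=F^\top\{2^{tj}Y\}\qquad(0\le j\le J).$$

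The matrices $U_j$ are integral because

$$U_j=2^{tj}U-F\lfloor2^{tj}X\rfloor,\tag{6}$$

and the same argument applies to $V_j$. All their entries have $O(\ell)$ bits by (3).

**Lemma 5.5 (Preprocessing cost).** *These data can be computed in $\widetilde O(\min\{rm,r^\theta\})$ bit operations.*

*Proof.* By Cramer's rule and Hadamard's inequality, the entries of $X$ and $Y$ are fractions with $O(r\ell)$ bits and odd denominators. We can find their $2g$ columns in $\widetilde O(rm)$ time by Lemma 5.2 with $O(r\ell)$ rounds, followed by rational reconstruction. Alternatively, we can write out $F$ and use Lemma 2.3(c), in $\widetilde O(r^\theta)$ time.

Next compute $D$, $W$, and the first $tJ+6\ell+7$ binary places of every entry of $\{X\}$ and $\{Y\}$. These are $\widetilde O(r)$ operations on $\widetilde O(r)$-bit integers. They cost $\widetilde O(r^2)$, which is within both bounds.

The first $6\ell+7$ binary places of $\{2^{tj}X\}$ form a window of the expansion of $\{X\}$. By (3), multiplying this truncation by $F$ gives $U_j$ with entrywise error below $1/4$, so rounding recovers $U_j$. The same applies to $V_j$. There are $\widetilde O(r)$ columns in all. They cost $\widetilde O(rm)$ if multiplied one at a time, or $\widetilde O(r^\theta)$ if multiplied together. □

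### 5.4 Answering a Query

The *balanced residue* of an integer modulo $2^h$ is its representative in $[-2^{h-1},2^{h-1})$.

> **LiftedSolve:** One solve from the residue tables.
>
> **Input:** the data of Section 5.3 and $y\in\mathbb Z^r$ with $\|y\|\le2^\ell$.
>
> **Output:** a dyadic vector $\widehat x$.
>
> **Guarantee:** if the conclusions of Lemma 5.4 hold, then $\|\widehat x-G^{-1}y\|\le2^{-\ell}$.
>
> **Description:**
>
> 1. Solve $Fz\equiv y\pmod{2^h}$. For $0\le j<J$, let $\alpha_j\in\mathbb Z^g$ be the balanced residue of $(2^tV_j-V_{j+1})^\top z$ modulo $2^h$.
> 2. Round $D\sum_{j<J}2^{-t(j+1)}\alpha_j$ to the nearest integer vector $\alpha$.
> 3. Find $c\in\{0,\dots,D-1\}^g$ with $Wc\equiv2^h\alpha\pmod D$.
> 4. Expand $c=\sum_{j<J}2^{tj}c_j$ in base $2^t$ and compute $v=\sum_{j<J}U_jc_j$.
> 5. Solve $Fx\equiv-v\pmod{2^h}$ in balanced residues. Return $\widehat x=Q2^{-h}x$.

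**Lemma 5.6 (Query).** *LiftedSolve meets its guarantee and costs $\widetilde O(tm+r^2t^{\theta-3})$ bit operations.*

*Proof.* We first show that Steps 1 and 2 compute $V^\top F^{-1}y$ modulo integers. The matrix

$$\Gamma_j=2^t\{2^{tj}Y\}-\{2^{t(j+1)}Y\}$$

has integer entries in $[0,2^t)$. These are the base-$2^t$ digits of $\{Y\}$:

$$\{Y\}=\sum_{j<J}2^{-t(j+1)}\Gamma_j+2^{-tJ}\{2^{tJ}Y\}.$$

Since $2^tV_j-V_{j+1}=F^\top\Gamma_j$, we have $\alpha_j\equiv\Gamma_j^\top Fz\equiv\Gamma_j^\top y\pmod{2^h}$. Also $\|y\|_1\le2^{2\ell}$, so $\|\Gamma_j^\top y\|_\infty\le2^{t+2\ell}<2^{h-1}$. Hence $\alpha_j=\Gamma_j^\top y$ exactly.

The vector rounded in Step 2 thus differs from the integer vector $D\{Y\}^\top y$ by at most $D2^{-tJ}\|y\|_1\le1/4$ in each entry. So $\alpha=D\{Y\}^\top y$, and

$$\alpha/D-V^\top F^{-1}y=-\lfloor Y\rfloor^\top y\in\mathbb Z^g.$$

Consequently, the congruence of Step 3 is equivalent to $V^\top F^{-1}(Uc-2^hy)\in\mathbb Z^g$. By Lemma 5.4(b), it is equivalent to $Uc-2^hy\in F\mathbb Z^r$. By Lemma 5.4(a), it has a solution. The expansion in Step 4 exists because $D\le2^{tJ}$. By (6), $v-Uc\in F\mathbb Z^r$. Therefore

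$$x^*=F^{-1}(2^hy-v)$$

is an integer vector.

The entries of $F^{-1}v=\sum_j\{2^{tj}X\}c_j$ lie in $[0,Jg2^t]$. By (5),

$$\|Q2^{-h}x^*-QF^{-1}y\|=Q2^{-h}\|F^{-1}v\|\le2^{-\ell-1}.\tag{7}$$

Together with $\|F^{-1}y\|\le1/8$, this shows that $\|x^*\|<2^{h-1}$. Since $Fx^*\equiv-v\pmod{2^h}$, Step 5 finds $x=x^*$. The guarantee follows from (4) and (7).

For the cost, the two liftings take $\widetilde O(hm)=\widetilde O(tm)$. Steps 2 and 3 take $\widetilde O(r)$: the shifted sum has total length $\widetilde O(r)$, and Lemma 2.3 applies with $g=\widetilde O(1)$ and $\log D=\widetilde O(r)$.

In Step 1, write the bits of $z$ as an $r\times h$ matrix and multiply it by $[V_0\ \cdots\ V_J]^\top$. In Step 4, write the bits of the $c_j$ as a $Jg\times t$ matrix and multiply it by $[U_0\ \cdots\ U_{J-1}]$. Shifts and additions recover the required integers from these products in $\widetilde O(rt)\subseteq\widetilde O(tm)$ time.

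Both products have $O(\ell)$-bit entries and dimensions $r$, $\widetilde O(r/t)$, and $\widetilde O(t)$, in some order. Since $t^2\le r$, each splits into $\widetilde O(r^2/t^3)$ products of $t\times t$ blocks. By Lemma 2.3(b), they cost $\widetilde O(r^2t^{\theta-3})$. □

Lemmas 5.4–5.6 prove Lemma 5.1.

### 5.5 Active Endpoint Primitive

We now reduce an endpoint to Lemma 5.1. The reduction uses the Woodbury identity and a second sketch, as in [DMY25, DS25]. Fix an integer $1\le t\le\sqrt k$ and put

$$T_{\rm end}=tks+k^2t^{\theta-3}.$$

**Lemma 5.7 (Endpoint).** *Let $B_i$ be a good sample at a level $L\le i<T$, and let $S_i$ be its set of nonzero columns. For any precision $p$, after $\widetilde O(ks+\min\{k^2s,k^\theta\})$ bit operations of preprocessing, we obtain with high probability a $p$-evaluator for $P_i[S_i]^{-1}$ of cost $\widetilde O(T_{\rm end})$.*

*Proof.* Let $B$ be $B_i$ restricted to $S_i$, and let $\nu=\nu_i$. Pad $B$ with zero rows if necessary, so that its row count $r$ satisfies $k\le r=\widetilde O(k)$. Since $P_i\preceq2M_i$, we have $\|B\|\le n^{O(1)}$. Take $\Pi$ from Lemma 2.4 and set

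$$R=2^\chi B\Pi^\top,\qquad G=RR^\top+4^\chi\zeta\nu I,\qquad Z=4^\chi\zeta\,G^{-1}.$$

Then $Z\approx_2(BB^\top+\nu I)^{-1}$. The matrix $R$ is integral, of size $r\times\widetilde O(r)$, with $\widetilde O(ks)$ nonzeros, and it is computed in $\widetilde O(ks)$ time. Hence products with $G$ cost $\widetilde O(ks)$, and $G$ can be written out in $\widetilde O(r^\theta)$ time.

Let $p'=p+2\Delta$ and $\ell=3p'$. For large $c_\Delta$ we have $I\preceq G\preceq2^\ell I$ and $4^\chi\zeta\le2^{\ell-1}$. Apply Lemma 5.1 with $m=r+ks$. Given an input $y$ of precision $p'$, solve with right-hand side $2^{p'}y$ and multiply the answer by $4^\chi\zeta2^{-p'}$. After rounding, this is a $p'$-evaluator for $Z$ of cost $\widetilde O(T_{\rm end})$.

Lemma 2.2(b) turns it into a $(p+\Delta)$-evaluator for $(BB^\top+\nu I)^{-1}$, also of cost $\widetilde O(T_{\rm end})$. Finally,

$$P_i[S_i]^{-1}y=\nu^{-1}\big(y-B^\top(BB^\top+\nu I)^{-1}By\big).$$

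If $y$ is an input of precision $p$, then $By$ is an input of precision $p+\Delta$. The resulting error is at most $\|B\|2^{-p-\Delta}\le2^{-p-1}$. All vectors involved have dimension $\widetilde O(ks)$. □

## 6 Chain Construction and Recursive Solving

This section defines a symmetric approximate inverse at each level and then constructs the levels in decreasing order. Level $i$ works at precision $p_i=(i+2)\Delta$.

### 6.1 Constant-Degree Recursion

**Lemma 6.1 (Recursive solver).** *Let $0\le i<L$. Suppose good samples $B_i,\dots,B_L$ are given, together with the level-$L$ evaluator of Lemma 5.7 at precision $p_L$. Then there are a symmetric $Z_i\approx_2P_i^{-1}$ and a $p_i$-evaluator for $Z_i$ of cost*

$$\widetilde O\big(N+\rho^{1/2+\beta}T_{\rm end}\big).$$

*Proof.* Put $q_*=40\sqrt\gamma\le\gamma^{1/2+\beta}$. The endpoints of the interval $\mathcal I=[1/(40\gamma),40]$ have ratio $q_*^2$. The degree-$q_*$ Chebyshev polynomial for $\mathcal I$, scaled to equal $1$ at $0$, has magnitude at most $2e^{-2}<1/3$ on $\mathcal I$. Write it as $1-xf(x)$ and round the coefficients of $f$. This gives a fixed dyadic polynomial $f$ of degree less than $q_*$ with $xf(x)\in[1/2,3/2]$ on $\mathcal I$.

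For $i\le j\le L$, let $S_j$ be the set of columns on which at least one of $B_j,\dots,B_L$ is nonzero. Then

$$S_{j+1}\subseteq S_j,\qquad|S_j|=\widetilde O(ks+N/\nu_j),\qquad P_j=P_j[S_j]\oplus\nu_jI.$$

We define matrices $Z_j\approx_2P_j^{-1}$ of the form $Z_j[S_j]\oplus\nu_j^{-1}I$, starting with $Z_L=P_L^{-1}$. Given $Z_{j+1}$, let $P=P_j[S_j]$ and $Z=Z_{j+1}[S_j]$, and set

$$Z_j[S_j]=f(ZP)Z.$$

By Lemma 4.4 and Definition 4.6, $\frac1{20}P_j\preceq P_{j+1}\preceq20\gamma P_j$. Hence

$$(40\gamma)^{-1}P_j^{-1}\preceq Z_{j+1}\preceq40P_j^{-1}.$$

These matrices are block diagonal with respect to $S_j$, so $\Omega=P^{1/2}ZP^{1/2}$ has spectrum in $\mathcal I$. The identity $f(ZP)Z=P^{-1/2}\,\Omega f(\Omega)\,P^{-1/2}$ shows that $Z_j$ is symmetric and that $Z_j\approx_2P_j^{-1}$.

A $p_{j+1}$-evaluator for $Z_{j+1}[S_{j+1}]$ extends to one for $Z$ by dividing the coordinates in $S_j\setminus S_{j+1}$ by $\nu_{j+1}$, which is exact. Lemma 2.2(a) then gives a $p_j$-evaluator for $Z_j[S_j]$. Its cost $\mathcal T_j$ satisfies

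$$\mathcal T_j\le q_*\big(\mathcal T_{j+1}+\widetilde O(ks+N/\nu_j)\big),\qquad\mathcal T_L=\widetilde O(T_{\rm end}).$$

The factor multiplying $\mathcal T_{j+1}$ is exactly $q_*$, with no hidden logarithm. We have $q_*^L\le\rho^{1/2+\beta}$, $\ q_*/\gamma\le\gamma^{-1/4}$, and $ks\le T_{\rm end}$. Unrolling the recurrence gives the stated bound for $\mathcal T_i$. Extending the evaluator from $S_i$ to all $d\le N$ coordinates adds $\widetilde O(N)$. □

### 6.2 Top-Down Construction

> **BuildLocalizedChain:** Samples and evaluators for all levels.
>
> **Input:** a normalized matrix $A$ and the parameters $k,s,t$.
>
> **Output:** a $2\Delta$-evaluator for a symmetric matrix $Z_0$.
>
> **Guarantee:** with high probability, $Z_0\approx_4(H+I)^{-1}$ and the evaluator costs $\widetilde O(N+\rho^{1/2+\beta}T_{\rm end})$.
>
> **Description:**
>
> 1. Compute $A^\circ$ using Lemma 4.3. Set $Z_T=\nu_T^{-1}I$.
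> 2. For $i=T-1,\dots,0$:
>    - Draw $B_i$ by Lemma 4.7, using the evaluator for $Z_{i+1}$.
>    - If $i\ge L$, set $Z_i=P_i^{-1}$. Build its $p_i$-evaluator by Lemma 5.7, dividing by $\nu_i$ outside $S_i$.
>    - If $i<L$, take $Z_i$ and its evaluator from Lemma 6.1.

**Lemma 6.2 (Construction).** *BuildLocalizedChain meets its guarantee and, with high probability, uses*

$$\widetilde O\big(N+\rho^{1/2+\beta}T_{\rm end}+\min\{k^2s,k^\theta\}\big)$$

*bit operations.*

*Proof.* We show by downward induction that $Z_i\approx_4M_i^{-1}$. This holds for $i=T$ because $\nu_T\ge\|A\|^2\ge\|A^\circ\|^2$. If it holds at $i+1$, Lemma 4.4 gives $Z_{i+1}\approx_{20\gamma}M_i^{-1}$. Since $\gamma$ is constant, Lemma 4.7 produces a good sample $B_i$. Then $Z_i\approx_2P_i^{-1}$ and $P_i\approx_2M_i$, which is the claim at $i$.

Each of the $O(\log n)$ levels makes $O(\Lambda)$ evaluator calls, preprocesses at most one endpoint, and does $\widetilde O(N+ks)$ other work. This gives the time bound. Every level uses fresh randomness and succeeds with high probability, conditioned on the success of the levels built before it. A union bound finishes the proof. □

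### 6.3 Final Proof

*Proof of Theorem 1.1.* By Lemma 4.2 we may assume that the instance is normalized. Then $H\preceq H+I\preceq(1+16C^2)H$, so BuildLocalizedChain yields $Z_0\approx_{O(1)}H^{-1}$. Lemma 2.2(b) gives a $\Delta$-evaluator for $H^{-1}$ that uses $O(\Lambda)$ products with $H$ and $O(\Lambda)$ calls to the evaluator for $Z_0$. For large $c_\Delta$, the vector $b$ is an admissible input and $2^{-\Delta}\le\epsilon$. The total cost is

$$\widetilde O\Big(N+\min\{k^2s,k^\theta\}+\rho_0^{1/2+\beta}\big(tks+k^2t^{\theta-3}\big)\Big).$$

It remains to choose $t$. Note that $\rho_0ks=s\min\{d,ks\}$.

If $s\ge k$, take $t=1$. Then $k^2\le ks$, and the last term is $O(\rho_0ks)$.

If $s<k$, take $t=\lfloor\rho_0^{1/2-\beta}\rfloor$. Since $1\le\rho_0\le s<k$, we have $1\le t\le\sqrt k$. The sparse products contribute

$$\rho_0^{1/2+\beta}\,tks\le\rho_0ks.$$

The dense products contribute $O(k^2\rho_0^{\,e})$, where

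$$e=\tfrac12+\beta-(3-\theta)\big(\tfrac12-\beta\big)=\frac{\theta-2}{2}+(4-\theta)\beta\le\theta-2.$$

Moreover,

$$k^2\rho_0^{\theta-2}\le k^2s^{\theta-2}\le\min\{k^2s,k^\theta\}.$$

In both cases the total is $\widetilde O(N+s\min\{d,ks\}+\min\{k^2s,k^\theta\})$. Since $\theta\le\omega+\eta$, $N\le ns$, and $d\le n$, both forms of the bound follow. The same proof with $\theta=3$ uses only classical matrix multiplication. □

## A Comparison Accounting

**Nearly linear ranges.** Let $n=d$, $s=d^x$, and $k=d^y$, so that $ns=d^{1+x}$. The three terms $\sqrt{d/k}\,k^2$, $k^{\omega+\eta}$, and $k^2s$ have exponents $(1+3y)/2$, $(\omega+\eta)y$, and $2y+x$. These are at most $1+x$ exactly when

$$y\le\frac{2x+1}3,\qquad y\le\frac{1+x}{\omega+\eta},\qquad y\le\frac12,$$

respectively. The bound of [LNPY26] needs both of the first two conditions. Theorem 1.1 needs either of the last two.

**The second term.** Let $A$ be any $(k+1)\times(k+1)$ integer matrix with $s$ nonzeros per row and with polynomially bounded entries and condition number. Let $z$ be an integer vector of polynomially bounded norm. The spectral hypothesis of Theorem 1.1 holds with $C=1$, and $Ax=z$ is equivalent to $A^\top Ax=A^\top z$.

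An algorithm for our problem with cost $\widetilde O(ns+\Phi(k,s))$ therefore solves every such system in $\widetilde O(ks+\Phi(k,s))$ bit operations. The best bounds we know for that task are $\widetilde O(k^2s)$ [Kel26] and $\widetilde O(k^{\omega+\eta})$. This reduction shows that our second term matches the state of the art for general sparse systems. It is not an unconditional lower bound.
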